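# Sparse Nonlinear Regression: A Short Proof and a Correction of the Stationary Point Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang, Liu, Eldar and Zhang (2015) state that every stationary point of $\ell_1$-regularized least squares attains the optimal rate in the model $y=f(x^\top\beta^*)+\epsilon$, provided $f'$ is continuous and bounded between two positive constants. We give a short proof of their theorem when $f'$ is Lipschitz, with the same assumptions on the design and the noise, and the same probability. The statistical argument consists of a union bound and one sampling identity, used twice.

For merely continuous $f'$, we show that the published statement is false. Our proof still covers every such link once one term is added to the regularization parameter, and the counterexample shows that this term cannot be dropped.

## 1 Introduction

Consider the observations

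$$y_i=f(x_i^\top\beta^*)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the link $f$ is known, the noise is sub-Gaussian with variance proxy $\sigma^2$, and $\beta^*\in\mathbb R^d$ has $s$ nonzero entries. The dimension may be much larger than the sample size. The parameter is estimated from the objective

$$\phi(\beta)=L(\beta)+\lambda\|\beta\|_1,\qquad L(\beta)=\frac1{2n}\sum_{i=1}^n\big[y_i-f(x_i^\top\beta)\big]^2. \tag{1.2}$$

Since $\phi$ need not be convex, a useful guarantee has to cover all of its stationary points. Theorem 1 of Yang, Wang, Liu, Eldar and Zhang (2015), hereafter YWLEZ, is such a guarantee.

### 1.1 Main Results

YWLEZ assume that $f'$ is continuous with values in $[a,b]\subset(0,\infty)$, and they impose two conditions on the Gram matrix. For $\lambda=C\sigma\sqrt{\log d/n}$ with $C$ large enough, they assert that with probability at least $1-d^{-1}$ any stationary point satisfies

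$$\|\widehat\beta-\beta^*\|_2\le\frac{25\sqrt s\,\lambda}{a^2\rho},\qquad \|\widehat\beta-\beta^*\|_1\le\frac{25\,s\lambda}{a^2\rho}, \tag{1.3}$$

where $\rho$ is a sparse eigenvalue. They also assert that a proximal gradient method attains such a point.

This statement cannot be proved exactly as printed. Theorem 2 gives one analytic link and orthogonal designs for which (1.3) fails, however large the constant $C$ is. Theorem 1 proves the following two statements by a single argument.

- If $f'$ is Lipschitz, every assertion of the theorem of YWLEZ holds, with $9$ and $20$ in place of $25$. The threshold for $C$ depends on the Lipschitz constant, as it must. YWLEZ themselves assume that $f''$ is bounded in their results on inference.
- For every other link that YWLEZ allow, the same conclusions hold once $\lambda$ includes a term measuring the oscillation of $f'$.

### 1.2 Related Work

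Loh and Wainwright (2015) bound the error of all stationary points when the loss satisfies restricted strong convexity. Elsener and van de Geer (2018) obtain sharp oracle inequalities from an empirical process condition with the same shape as our Lemma 3. Mei, Bai and Montanari (2018) and Foster, Sekhari and Sridharan (2018) prove uniform convergence of gradients for related nonconvex losses. Takbiri (2026) studies a Huberized version of (1.2) under Gaussian design. That a single neuron with square loss can have many local minima goes back to Auer, Herbster and Warmuth (1996).

Our main tool is Maurey's sampling argument (Pisier, 1981). Combining it with a union bound over a lattice graded by $\ell_1$-norm is due to Barron, Huang, Li and Luo (2008); see also Chatterjee and Barron (2014). Subtracting a quadratic term in place of localizing is also the idea behind the offset complexity of Liang, Rakhlin and Sridharan (2015). Lemma 4 adapts the transfer principle of Oliveira (2013, Lemma 5.1).

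The cone argument in §5.1 is the usual one for the Lasso (Bickel, Ritov and Tsybakov, 2009), and YWLEZ use it too. The convergence of the algorithm is known (Grippo, Lampariello and Lucidi, 1986; Wright, Nowak and Figueiredo, 2009; Kanzow and Mehlitz, 2022). We include its proof for completeness.

### 1.3 Main Contribution

The difficulty is to control

$$N(\delta)=\frac1n\sum_{i=1}^n\epsilon_i\,f'(x_i^\top\beta^*+x_i^\top\delta)\,x_i^\top\delta \tag{1.4}$$

for all $\delta$ at once. We replace the two occurrences of $\delta$ by two independent Maurey samples and bound the replacement error by a convex function. Jensen's inequality then reduces the problem to a union bound. No contraction inequality, concentration of suprema, chaining or peeling is needed. To our knowledge this step and the counterexample are new. The same sampling identity gives the restricted eigenvalue bound in a few lines.

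**Organization of the rest of this paper.** The estimator and the algorithm are recalled in §2, and the theorems are stated in §3. Earlier proofs are compared with ours in §4. The theorems are proved in §5, and §6 concludes. Appendix A proves the three lemmas.

## 2 High-dimensional Estimation

A point $\widehat\beta$ is *stationary* if $\nabla L(\widehat\beta)+\lambda\xi=0$ for some $\xi\in\partial\|\widehat\beta\|_1$, where

$$\nabla L(\beta)=\frac1n\sum_{i=1}^n\big[f(x_i^\top\beta)-f(x_i^\top\beta^*)-\epsilon_i\big]f'(x_i^\top\beta)\,x_i. \tag{2.1}$$

YWLEZ compute such a point with the SpaRSA method of Wright et al. (2009). Let $p(\beta,\alpha)$ be the vector obtained by soft-thresholding $\beta-\nabla L(\beta)/\alpha$ at level $\lambda/\alpha$.

**Algorithm 1.** Fix $\beta^{(0)}\in\mathbb R^d$, $\eta>1$, $0<\alpha_{\min}<\alpha_{\max}$, an integer $M\ge0$ and, as in Wright et al., $\zeta\in(0,1)$. At iteration $t$, start from any $\alpha\in[\alpha_{\min},\alpha_{\max}]$, such as the clipped Barzilai–Borwein value. Multiply $\alpha$ by $\eta$ until $\beta^{(t+1)}=p(\beta^{(t)},\alpha)$ satisfies

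$$\phi(\beta^{(t+1)})\le\Phi_t-\frac{\zeta\alpha}2\|\beta^{(t+1)}-\beta^{(t)}\|_2^2,\qquad \Phi_t:=\max_{\max(t-M,0)\le j\le t}\phi(\beta^{(j)}). \tag{2.2}$$

## 3 Theoretical Results

As in the estimation theory of YWLEZ, the design is fixed. A random design independent of the noise is handled by conditioning. The $\epsilon_i$ are independent and centered, with $\mathbb Ee^{\theta\epsilon_i}\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\mathbb R$ and some $\sigma>0$.

### 3.1 Theory of Parameter Estimation

Let $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$. For $m\le d$, let $\rho_-(m)$ and $\rho_+(m)$ be the minimum and maximum of $v^\top\widehat\Sigma v$ over unit vectors with at most $m$ nonzero entries. Let $S$ be the support of $\beta^*$, with $s=|S|\ge1$. The two assumptions below are those of YWLEZ.

**Assumption 1.** Sparse-Eigenvalue$(s,k)$. For some integer $k\ge2s$ with $2k+s\le d$, we have $\rho_-(2k+s)>0$ and

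$$\rho_+(k)/\rho_-(2k+s)\le1+k/(2s).$$

**Assumption 2.** Bounded-Design$(D)$. Every entry of $\widehat\Sigma$ is at most $D$ in absolute value.

Write $\rho=\rho_-(k+s)$. The assumptions imply $0<\rho\le D$ and $d\ge5$.

To describe the link, fix any $R,\omega\ge0$ such that

$$|f'(u)-f'(v)|\le\max\{R|u-v|,\ \omega\}\quad\text{for all }u,v\in\mathbb R. \tag{3.1}$$

This excludes no link with $f'\in[a,b]$, since $(R,\omega)=(0,b-a)$ always qualifies. If $f'$ is Lipschitz, we can take $\omega=0$. Define

$$B=27\,b\sqrt{D\,(1+8R^2\sigma^2/a^4)},\qquad \lambda_0=B\sigma\sqrt{\log d/n}+2\sqrt D\,\sigma\omega. \tag{3.2}$$

**Theorem 1.** Let $f$ be continuously differentiable with $0<a\le f'\le b$. Suppose that Assumptions 1 and 2 hold and that $\lambda\ge10\lambda_0$. With probability at least $1-d^{-1}$, we have $\|\nabla L(\beta^*)\|_\infty\le B\sigma\sqrt{\log d/n}$, and all stationary points $\widehat\beta$ simultaneously satisfy

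$$\|\widehat\beta-\beta^*\|_2\le\frac{9\sqrt s\,\lambda}{a^2\rho},\qquad \|\widehat\beta-\beta^*\|_1\le\frac{20\,s\lambda}{a^2\rho}. \tag{3.3}$$

Moreover, the iterates of Algorithm 1 are well defined and bounded, and each of their accumulation points is stationary.

In YWLEZ, $B$ is an unspecified constant, independent of $n,d,s$, for which the gradient bound holds. They take $\lambda=C\sigma\sqrt{\log d/n}$ with $C\ge\max\{L_1B,L_2\}$ and $L_1^{-1}+3b\sqrt DL_2^{-1}\le0.1$, which forces $C\ge10B$. The case $\omega=0$ of Theorem 1 therefore contains their whole statement for Lipschitz $f'$. We impose no condition on the sample size, the noise level, the size of $\beta^*$ or the location of $\widehat\beta$.

### 3.2 Necessity of the Correction

The next theorem shows that the bounds on $f'$ alone do not suffice.

**Theorem 2.** Let $\tau\in(0,1]$, let the $\epsilon_i$ be uniform on $\{-1,1\}$, and let

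$$f(u)=2u+\tau\int_0^u\sin(v^2)\,dv.$$

For each integer $m\ge1$ there is a number $\Gamma=\Gamma(m,\tau)>0$ with the following property. Let $d\ge5$, $n\ge m+d-1$ and $\beta^*=\beta_1^*e_1$ with $\beta_1^*\sqrt{n/m}\ge\Gamma$. Then there is a design with $\widehat\Sigma=I$ such that, with probability at least $1-e^{-\tau^2m/128}$, for every $0<\lambda\le\frac\tau4\sqrt{m/n}$ the objective $\phi$ has a local minimizer with

$$\|\widehat\beta-\beta^*\|_2\ge\frac\tau{50}\sqrt{m/n}.$$

This example meets all hypotheses of YWLEZ, including $f(0)=0$. The parameters are $a=\sigma=D=\rho=s=1$, $b=3$ and $k=2$. There are three consequences.

1. *The printed theorem is false.* Fix $\tau=1$, $d=5$ and $\beta^*=e_1$. Given any $C$, choose $m>\max\{128,(1250C)^2\log5\}$. For all large $n$, (1.3) fails with probability at least $1-e^{-1}>d^{-1}$. So it does not help to let $C$ depend on $f$, $\sigma$, $\beta^*$ or $d$.

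2. *The term in $\omega$ is needed.* This link satisfies (3.1) with $(R,\omega)=(0,2\tau)$. Take $n=2m$, $d=m+1$ and $\beta_1^*\ge\Gamma$. With probability tending to one, every $\lambda\le\omega/12$ leaves a local minimizer with error at least $\omega/142$. Hence (3.3) requires $\lambda$ to be at least a constant multiple of $\omega$, however large $n$ is.

3. *For Lipschitz $f'$, the constant $B$ cannot depend on $a,b,D,\sigma$ alone.* For fixed $m$, $n$ and $\beta^*$, the proof uses only the bounds $1\le f'\le3$ and the values of $f'$ on a bounded interval. Extending $f'$ continuously by constants outside that interval makes it Lipschitz and preserves the failure in item 1.

## 4 Connection to Prior Work

The proof in YWLEZ has a stochastic part and a deterministic part. The stochastic part is their Lemma 6, which is stated for all $\beta$ simultaneously. Its proof applies a tail bound at one fixed $\beta$, but the lemma is then used at $\widehat\beta$, which depends on the noise. In Theorem 2 the weights $f'(x_i^\top\beta)$ line up with the signs of the noise at a suitably chosen $\beta$, which is the possibility that the pointwise argument misses.

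One could instead read their theorem as a statement about a point $\beta$ chosen before the noise is drawn. That reading holds for all their links, and our argument gives it at once. For fixed $\delta=\beta-\beta^*$, the variable $N(\delta)$ has variance proxy at most $b^2\sigma^2D\|\delta\|_1^2/n$. Since $L_2\ge30b\sqrt D$, we get $N(\delta)\le0.1\lambda\|\delta\|_1$ with probability at least $1-d^{-1}$. This is all that §5.1 needs to bound the error if $\beta$ is stationary. Such a statement says nothing about an estimator, so any valid proof of the intended theorem needs a uniform bound.

The closest uniform bound we know is in Takbiri (2026). It assumes a Gaussian design, symmetric noise and a bounded second derivative, and it holds near the true parameter for a Huberized loss. Its proof uses the Ledoux–Talagrand contraction inequality, Talagrand's concentration inequality and dyadic peeling. That paper also notes that the direct bound for the square loss requires $R\sigma\lesssim a^2$. The corresponding result of Mei et al. (2018) assumes sub-Gaussian covariates, bounded gradients and a bounded parameter set. Lemma 3 below treats the square loss with no such restrictions on the design, the noise level or the radius. It uses only the inequalities of Markov and Jensen.

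For the deterministic part, YWLEZ use their Lemmas 7 and 13. These sort the coordinates into blocks and import a bound on restricted correlations from Zhang (2010). Lemma 4 replaces all three results with one expectation.

## 5 Proof of the Main Results

### 5.1 Proof of Theorem 1

We use three lemmas, each under the hypotheses of Theorem 1. The first controls the noise term (1.4).

**Lemma 3.** With probability at least $1-(2d)^{-1}$, every $\delta$ with $\|\delta\|_1\ge\lambda_0/(a^2D)$ satisfies

$$N(\delta)\le\tfrac12a^2\,\delta^\top\widehat\Sigma\delta+\lambda_0\|\delta\|_1.$$

The second is a restricted eigenvalue bound.

**Lemma 4.** If $\|\delta_{S^c}\|_1\le\frac{11}9\|\delta_S\|_1$, then $\delta^\top\widehat\Sigma\delta\ge\frac14\rho\|\delta\|_2^2$.

The third concerns only the algorithm.

**Lemma 5.** Every line search in Algorithm 1 terminates, the iterates are bounded, and each accumulation point is stationary.

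*Proof of Theorem 1.* By (2.1), each coordinate of $\nabla L(\beta^*)$ is sub-Gaussian with variance proxy $b^2D\sigma^2/n$. The gradient bound therefore fails with probability at most $2d^{\,1-B^2/(2b^2D)}\le(2d)^{-1}$.

Now work on the event of Lemma 3. Let $\widehat\beta$ be stationary and put $\delta=\widehat\beta-\beta^*$. If $\|\delta\|_1<\lambda_0/(a^2D)$, then (3.3) holds because $\rho\le D$. So assume otherwise.

By (2.1), the mean value theorem and stationarity,

$$a^2\delta^\top\widehat\Sigma\delta-N(\delta)\le\langle\nabla L(\widehat\beta),\delta\rangle=-\lambda\langle\xi,\delta\rangle\le\lambda\|\delta_S\|_1-\lambda\|\delta_{S^c}\|_1.$$

Since $\lambda_0\le0.1\lambda$, Lemma 3 gives

$$\tfrac12a^2\,\delta^\top\widehat\Sigma\delta\le1.1\lambda\|\delta_S\|_1-0.9\lambda\|\delta_{S^c}\|_1. \tag{5.1}$$

The left side is nonnegative, so Lemma 4 applies. Then (5.1) yields $\frac18a^2\rho\|\delta\|_2^2\le1.1\lambda\sqrt s\,\|\delta\|_2$. Hence

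$$\|\delta\|_2\le\frac{8.8\sqrt s\,\lambda}{a^2\rho},\qquad \|\delta\|_1\le\frac{20}9\sqrt s\,\|\delta\|_2\le\frac{20\,s\lambda}{a^2\rho}.$$

The assertion about Algorithm 1 is Lemma 5. $\square$

### 5.2 Proof of Theorem 2

We use Kronecker's theorem: if $w_1,\dots,w_m$ are linearly independent over $\mathbb Q$, then the curve $r\mapsto(w_1r,\dots,w_mr)$, $r\in\mathbb R$, is dense in the torus $(\mathbb R/2\pi\mathbb Z)^m$.

*Proof.* Choose $c_1,\dots,c_m\ge0.9$ such that $\sum_ic_i^2=m$ and the $c_i^2$ are linearly independent over $\mathbb Q$. A generic small perturbation of $(1,\dots,1)$, rescaled, has these properties.

Apply Kronecker's theorem with $w_i=c_i^2$. By compactness, the arc traced over some interval of finite length $T>0$ is $0.1$-dense in the torus for the maximum metric. The arc over any other interval of length $T$ is a translate, so it is also $0.1$-dense. Consequently, whatever the signs $\epsilon_i$ are, every interval of length $T$ contains an $r$ with $\epsilon_i\sin(c_i^2r)\ge0.9$ for all $i\le m$. Set $\Gamma=50T/\tau$.

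Let $x_{i1}=c_i\sqrt{n/m}$ for $i\le m$, let $x_{m+j-1,\,j}=\sqrt n$ for $2\le j\le d$, and let all other entries be zero. Then $\widehat\Sigma=I$, and $\partial_1L(\beta)$ depends only on $\beta_1$. By Hoeffding's inequality, $\sum_{i\le m}c_i\epsilon_i\ge-\tau m/8$ with probability at least $1-e^{-\tau^2m/128}$. We work on this event.

Put $\gamma^*=\beta_1^*\sqrt{n/m}$. As $\gamma$ ranges over $[\gamma^*+0.02\tau,\ \gamma^*+0.03\tau]$, its square covers an interval of length at least $\gamma^*\tau/50\ge T$. Choose $\gamma$ in this range with $\epsilon_i\sin(c_i^2\gamma^2)\ge0.9$ for all $i\le m$. At $\beta_1=\gamma\sqrt{m/n}$,

$$\begin{aligned}
-\sqrt{nm}\;\partial_1L(\beta)&=\sum_{i\le m}c_if'(c_i\gamma)\big[\epsilon_i-f(c_i\gamma)+f(c_i\gamma^*)\big]\\
&\ge2\sum_{i\le m}c_i\epsilon_i+0.81\,\tau m-9m(\gamma-\gamma^*)\ \ge\ 0.29\,\tau m.
\end{aligned}$$

Thus $\partial_1\phi=\partial_1L+\lambda<0$ on the boundary of the half-space $\{\beta_1\ge\gamma\sqrt{m/n}\}$. Since $\phi\ge\lambda\|\cdot\|_1$, it attains its minimum over this half-space, necessarily at an interior point $\widehat\beta$. This point is a local minimizer, hence stationary, and $\widehat\beta_1-\beta_1^*\ge0.02\,\tau\sqrt{m/n}$. $\square$

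## 6 Conclusion

Maurey sampling supplies both the uniform noise bound and the restricted eigenvalue bound for sparse nonlinear regression. This proves the stationary point theorem of YWLEZ for links with a Lipschitz derivative. For general continuously differentiable links the printed statement fails, and the same proof gives a corrected version.

## A Proof of Auxiliary Results

### A.1 Proof of Auxiliary Results for Estimation

**Maurey sampling.** Let $h>0$, let $m\ge1$ be an integer, and suppose that $\|\delta\|_1\le mh$. Let $Z$ equal $h\,\mathrm{sign}(\delta_j)e_j$ with probability $|\delta_j|/(mh)$ for each $j$, and $0$ with the remaining probability. An *$(m,h)$-sample of $\delta$* is a sum $V$ of $m$ independent copies of $Z$. It has at most $m$ nonzero entries. Expanding the sum gives, for every symmetric matrix $A$,

$$\mathbb EV=\delta,\qquad \mathbb E\,(V-\delta)^\top A(V-\delta)=h\sum_jA_{jj}|\delta_j|-\frac1m\,\delta^\top A\delta. \tag{A.1}$$

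*Proof of Lemma 3.* Put $g_i(t)=f'(x_i^\top\beta^*+t)$, $\kappa=2\sigma/a^2$ and $K=D(1+2\kappa^2R^2)$, so that $B=27b\sqrt K$.

*Step 1: a convex majorant.* Define

$$z(t,u)=\big\|\big(t,\ \kappa R(t-u),\ \kappa\omega\big)\big\|_2,\qquad H(z)=\int_0^z\min\{w/\kappa,\,2b\}\,dw,$$

$$F_i(t,u)=\epsilon_i\,g_i(u)\,t+|\epsilon_i|\,H(z(t,u)).$$

The Huber function $H$ is convex and increasing on $[0,\infty)$, so $F_i(t,u)$ is convex in $t$. The integrand is concave and vanishes at $0$, so

$$\min\{z^2/(2\kappa),\ bz\}\le H(z)\le\min\{z^2/(2\kappa),\ 2bz\}. \tag{A.2}$$

Let $\Delta=|g_i(t)-g_i(u)|$ and $z=z(t,u)$. Clearly $|t|\Delta\le bz$. By (3.1), also $z^2\ge t^2+\kappa^2\Delta^2\ge2\kappa|t|\Delta$. Hence $|t|\Delta\le H(z)$, and

$$\epsilon_i\,g_i(t)\,t\le F_i(t,u)\quad\text{for all }t,u. \tag{A.3}$$

*Step 2: a union bound.* If $\ell$ is $c$-Lipschitz and $\epsilon_i'$ is an independent copy of $\epsilon_i$, then Jensen's inequality and symmetry give

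$$\mathbb Ee^{\ell(\epsilon_i)-\mathbb E\ell(\epsilon_i)}\le\mathbb E\cosh\big(\ell(\epsilon_i)-\ell(\epsilon_i')\big)\le\mathbb E\cosh\big(c(\epsilon_i-\epsilon_i')\big)\le e^{c^2\sigma^2}.$$

Fix $t$ and $u$. By (A.2), $F_i(t,u)$ is a $3bz$-Lipschitz function of $\epsilon_i$. Since $\mathbb E|\epsilon_i|\le\sigma$, its mean is at most $\sigma z^2/(2\kappa)=a^2z^2/4$. With $\theta=a^2/(36b^2\sigma^2)$ we obtain

$$\mathbb Ee^{\theta F_i(t,u)}\le\exp\big(\theta a^2z^2/4+9\theta^2b^2\sigma^2z^2\big)=\exp\big(\theta a^2z^2/2\big).$$

By independence and Markov's inequality, for fixed $v,v'\in\mathbb R^d$ and $m\ge1$ the bound

$$\sum_iF_i(x_i^\top v,x_i^\top v')\le\frac{a^2}2\sum_iz(x_i^\top v,x_i^\top v')^2+\frac{5m\log d}\theta \tag{A.4}$$

fails with probability at most $d^{-5m}$.

Set $h=\lambda_0/(a^2K)$, and let $\mathcal V_m$ be the set of sums of $m$ elements of $\{0,\pm he_1,\dots,\pm he_d\}$, with repetition allowed. Since $d\ge5$, we have $|\mathcal V_m|^2\le(2d+1)^{2m}\le d^{3m}$. So (A.4) holds for all $m\ge1$ and all $v,v'\in\mathcal V_m$, except on an event of probability at most $\sum_{m\ge1}d^{-2m}\le(2d)^{-1}$.

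*Step 3: averaging.* Fix a realization of the noise outside that event, and any $\delta$ with $\|\delta\|_1\ge\lambda_0/(a^2D)$. Then $\|\delta\|_1\ge h$, so $m=\lceil\|\delta\|_1/h\rceil$ is at most $2\|\delta\|_1/h$. Let $V,V'\in\mathcal V_m$ be independent $(m,h)$-samples of $\delta$. From here on, expectations are over $V$ and $V'$ only.

By (A.3) and convexity in the first argument,

$$N(\delta)\le\frac1n\sum_i\mathbb EF_i(x_i^\top\delta,\,x_i^\top V')\le\frac1n\sum_i\mathbb EF_i(x_i^\top V,\,x_i^\top V').$$

By (A.1), $Q:=\mathbb E(V-\delta)^\top\widehat\Sigma(V-\delta)\le Dh\|\delta\|_1$. Therefore

$$\frac1n\sum_i\mathbb E\,z(x_i^\top V,x_i^\top V')^2=\delta^\top\widehat\Sigma\delta+(1+2\kappa^2R^2)Q+\kappa^2\omega^2\le\delta^\top\widehat\Sigma\delta+\frac{\lambda_0}{a^2}\|\delta\|_1+\kappa^2\omega^2.$$

Averaging (A.4) now gives

$$N(\delta)\le\frac{a^2}2\delta^\top\widehat\Sigma\delta+\frac{\lambda_0}2\|\delta\|_1+\frac{2\sigma^2\omega^2}{a^2}+\frac{180\,b^2\sigma^2m\log d}{a^2n}.$$

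We have $1\le a^2D\|\delta\|_1/\lambda_0$ and $m\le2a^2K\|\delta\|_1/\lambda_0$. So the last two terms sum to at most

$$\Big(2D\sigma^2\omega^2+360\,b^2K\sigma^2\,\frac{\log d}n\Big)\frac{\|\delta\|_1}{\lambda_0}\le\frac{\lambda_0}2\|\delta\|_1,$$

because (3.2) gives $\lambda_0^2\ge4D\sigma^2\omega^2+729\,b^2K\sigma^2\log d/n$. $\square$

*Proof of Lemma 4.* If $\delta_{S^c}=0$, the claim follows from the definition of $\rho$. Otherwise let $A=\widehat\Sigma-\rho I$. Its quadratic form is nonnegative on $(k+s)$-sparse vectors. Assumption 1 and $\rho_-(2k+s)\le\rho$ give $A_{jj}\le\rho_+(k)-\rho\le\rho k/(2s)$.

Let $V$ be a $(k,\|\delta_{S^c}\|_1/k)$-sample of $\delta_{S^c}$. Then $\delta_S+V$ is $(k+s)$-sparse and has mean $\delta$. By (A.1) and $A\succeq-\rho I$,

$$0\le\mathbb E(\delta_S+V)^\top A(\delta_S+V)\le\delta^\top A\delta+\frac\rho{2s}\|\delta_{S^c}\|_1^2+\frac\rho k\|\delta_{S^c}\|_2^2.$$

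Here $\|\delta_{S^c}\|_1^2\le\frac{121}{81}s\|\delta_S\|_2^2\le\frac32s\|\delta_S\|_2^2$ and $k\ge2$. The last two terms therefore sum to at most $\frac34\rho\|\delta\|_2^2$, which proves the lemma. $\square$

### A.2 Proof of the Auxiliary Result for the Algorithm

The argument below is the standard one, credited in §1.2.

*Proof of Lemma 5.* By (2.2), $\Phi_t$ is nonincreasing, so the iterates stay in the compact set $\{\phi\le\phi(\beta^{(0)})\}$. A trial step $q=p(\beta,\alpha)-\beta$ from an iterate $\beta$ satisfies

$$-\nabla L(\beta)-\alpha q\in\lambda\,\partial\|\beta+q\|_1. \tag{A.5}$$

Hence $\alpha\|q\|_2\le G$ for a constant $G$, and all iterates and trial points lie in a fixed closed ball. Let $\psi$ be the modulus of continuity of $\nabla L$ on this ball. From (A.5) and the mean value theorem,

$$\phi(\beta+q)\le\phi(\beta)-\alpha\|q\|_2^2+\psi(G/\alpha)\|q\|_2.$$

This inequality and (A.5) give two facts.

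- (a) A rejected trial has $\alpha\|q\|_2\le2\psi(G/\alpha)$, and this bound tends to $0$ as $\alpha\to\infty$.
- (b) If $\beta\to\bar\beta$ and $\alpha q\to0$ along a sequence of trials, then $\bar\beta$ is stationary. Indeed $q\to0$, and the subdifferential in (A.5) has a closed graph.

By (a) and (b), an endless line search could occur only at a stationary point. There $q=0$ and the first trial is accepted. So every line search terminates.

Next we show that the accepted steps tend to zero. Let $\Phi_\infty=\lim_t\Phi_t$, and suppose that $\phi(\beta^{(j_t)})\to\Phi_\infty$ for some indices $j_t\to\infty$. Then (2.2) gives $\beta^{(j_t)}-\beta^{(j_t-1)}\to0$, and uniform continuity gives $\phi(\beta^{(j_t-1)})\to\Phi_\infty$. Start with $j_t\in[t,t+M]$ attaining $\Phi_{t+M}$ and apply this implication $M+1$ times. Since $t$ is one of $j_t,\dots,j_t-M$, we get $\beta^{(t)}-\beta^{(t-1)}\to0$.

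Finally, let $\beta^{(t)}\to\bar\beta$ along a subsequence. After passing to a further subsequence, the accepted values of $\alpha$ are either bounded or tend to infinity. In the first case, apply (b) to the accepted trials. In the second, apply (a) and (b) to the last rejected trials. In both cases $\bar\beta$ is stationary. $\square$

## References

Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8.

Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*. Tampere.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37.

Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.

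Elsener, A. and van de Geer, S. (2018). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733.

Foster, D. J., Sekhari, A. and Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.

Grippo, L., Lampariello, F. and Lucidi, S. (1986). A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis* 23.

Kanzow, C. and Mehlitz, P. (2022). Convergence properties of monotone and nonmonotone proximal gradient methods revisited. *Journal of Optimization Theory and Applications* 195, 624–646.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* 16, 559–616.

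Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46. arXiv:1607.06534.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Takbiri, R. (2026). Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618.

Wright, S. J., Nowak, R. D. and Figueiredo, M. A. T. (2009). Sparse reconstruction by separable approximation. *IEEE Transactions on Signal Processing* 57.

Yang, Z., Wang, Z., Liu, H., Eldar, Y. C. and Zhang, T. (2015). Sparse nonlinear regression: parameter estimation and asymptotic inference. arXiv:1511.04514. A conference version appeared in *Proceedings of ICML 2016*, PMLR 48, 2472–2481. Our numbering follows the arXiv version.

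Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research* 11.
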